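# Sharp Bounds in the Fuzzy Multiplier Rule for Uniformly Continuous Set-Valued Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a qualification condition, the fuzzy multiplier rule of Cuong, Kruger and Thao bounds the normal vector to the constraint set independently of the accuracy $\varepsilon$. We determine how fast the best bound $M(\varepsilon)$ can grow without that condition. Consider closed-graph $\alpha$-Hölder set-valued mappings between Banach spaces, $0<\alpha<1$, and put $\kappa=1/\alpha-1$. At Pareto solutions for a nontrivial pointed closed convex cone, the worst growth is $\varepsilon^{-2\kappa}$ if the cone has interior points, and is arbitrarily fast otherwise. For a class of translation-invariant preferences with thickness of order $r^p$, there are two sharp rates: $M(\varepsilon)=O(\varepsilon^{-2p\kappa})$ always, and $M(\varepsilon)=O(\varepsilon^{-(p+1)\kappa})$ along some sequence. We find the exact trade-off between them.

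## 1 Introduction

This paper examines the limits of the multiplier rule which Cuong, Kruger and Thao [5] derived from their extremal principle for families of sets [4]. The rule concerns the problem
$$
\text{minimize } F(x)\quad\text{subject to } x\in\Omega. \tag{$P$}
$$
Throughout, $X$ and $Y$ are Banach spaces, $F:X\rightrightarrows Y$ has closed graph, $\Omega\subset X$ is closed, $\bar x\in\Omega$ and $\bar y\in F(\bar x)$. The preference on $Y$ is represented by a nonempty family $\Xi$ of closed subsets of $Y$. We recall three notions from [5].

**Definition 1.1** The triple $\{F,\Omega,\Xi\}$ is

(i) *extremal* at $(\bar x,\bar y)$ if, for some $\rho>0$, there are sets $A\in\Xi$ arbitrarily close to $\bar y$ with
$$
\operatorname{gph}F\cap(\Omega\times A)\cap B_\rho(\bar x,\bar y)=\emptyset; \tag{1.1}
$$

(ii) *stationary* at $(\bar x,\bar y)$ if, for every $\varepsilon>0$, (1.1) holds with some $\rho\in(0,\varepsilon)$ and $A\in\Xi$ satisfying $d(\bar y,A)<\varepsilon\rho$;

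(iii) *approximately stationary* at $(\bar x,\bar y)$ if, for every $\varepsilon>0$, there are $\rho\in(0,\varepsilon)$, $A\in\Xi$ and $z_1,z_2\in B_\varepsilon(\bar x,\bar y)$ with $d(z_1,\operatorname{gph}F)<\varepsilon\rho$, $d(z_2,\Omega\times A)<\varepsilon\rho$ and
$$
(\operatorname{gph}F-z_1)\cap(\Omega\times A-z_2)\cap\rho\mathbb B=\emptyset .
$$

We study the following quantity. The symbols $N$ and $D^*$ denote the Clarke normal cone and coderivative.

**Definition 1.2 (Multiplier bound)** For $\varepsilon>0$, consider all sets $A\in\Xi$, points $(x_1,y_1)\in\operatorname{gph}F$ and $(x_2,y_2)\in\Omega\times A$ in $B_\varepsilon(\bar x,\bar y)$, and dual vectors such that
$$
\begin{gathered}
\|y^*\|=1,\qquad x_1^*\in D^*F(x_1,y_1)(y^*),\qquad x_2^*\in N_\Omega(x_2),\\
d(y^*,N_A(y_2))<\varepsilon,\qquad \|x_1^*+x_2^*\|<\varepsilon .
\end{gathered} \tag{1.2}
$$
Let $M(\varepsilon)$ be the infimum of $\|x_2^*\|$ over all these collections, with $\inf\emptyset=+\infty$.

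The function $M$ is nonincreasing. In this notation, [5, Corollary 3.2] reads as follows.

**Theorem 1.1** Let $\{F,\Omega,\Xi\}$ be approximately stationary at $(\bar x,\bar y)$, and assume

(QC) for some $\varepsilon>0$, one has $\|x_1^*+x_2^*\|\ge\varepsilon$ whenever $(x_1,y_1)\in\operatorname{gph}F\cap B_\varepsilon(\bar x,\bar y)$, $x_2\in\Omega\cap B_\varepsilon(\bar x)$, $x_1^*\in D^*F(x_1,y_1)(\varepsilon\mathbb B)$, $x_2^*\in N_\Omega(x_2)$ and $\|x_1^*\|+\|x_2^*\|=1$.

Then $M$ is bounded.

The only assumption on $F$ alone offered in [5] to secure the qualification condition is the Aubin property. We ask what remains of Theorem 1.1 under a weaker modulus of continuity. For the Hölder modulus $t^\alpha$, $0<\alpha<1$, and $\kappa:=1/\alpha-1$, the answers are as follows.

| Property of $(\bar x,\bar y)$ | Worst behaviour of $M(\varepsilon)$ |
|---|---|
| approximately stationary | identically $+\infty$ for small $\varepsilon$ |
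| stationary | finite, arbitrarily fast growth |
| Pareto solution, cone with empty interior | finite, arbitrarily fast growth |
| Pareto solution, cone with nonempty interior | order $\varepsilon^{-2\kappa}$ |

The cones here are nontrivial, pointed, closed and convex.

A different phenomenon appears for the nonconical preferences admitted in [5]. We consider level sets $y-K$, where $K$ is an *ordering set* (Definition 4.1). Suppose that the largest ball in $K$ centred within distance $r$ of the origin has radius of order $r^p$. Then, at every solution, the exponents
$$
\underline\nu:=\liminf_{\varepsilon\downarrow0}\frac{\ln(1+M(\varepsilon))}{\kappa\ln(1/\varepsilon)},\qquad
\overline\nu:=\limsup_{\varepsilon\downarrow0}\frac{\ln(1+M(\varepsilon))}{\kappa\ln(1/\varepsilon)}
$$
satisfy
$$
\overline\nu\le2p,\qquad \overline\nu\,(\underline\nu-1)\le p\,\underline\nu . \tag{1.3}
$$
For every such $K$, each point of the boundary arc from $(2,2p)$ to $(p+1,p+1)$ is attained. Thus, when $p>1$, no problem can exhibit the worst growth at all scales. We also obtain sharp results for arbitrary positive thickness, and for arbitrary non-Lipschitz concave moduli.

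Multiplier rules with a singular alternative go back to Zheng and Ng [14]. The quantitative separation theorems in [15, 6] normalize all dual vectors jointly, which does not keep the component $y^*$ away from zero. Fuzzy rules without Lipschitz assumptions are known under uniform lower semicontinuity and related conditions [1, 9, 10]. The finiteness assertion in the table is of that familiar kind. We know of no earlier sharp growth estimates for $M(\varepsilon)$, or of results relating its growth to the shape of the preference.

Our upper estimates combine two standard devices: penalization with doubled variables, as in [1, 3], and a point selection of the type used in the doubling lemma of [12]. The lower estimates all come from one construction with $X=\mathbb R^2$ and $\Omega$ a line.

Section 2 collects the tools and corrects a statement of [5] about Clarke normals. Upper estimates for arbitrary families are proved in Section 3. Section 4 introduces ordering sets. Section 5 contains the construction and the sharpness theorems.

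## 2 Preliminaries

Products carry the maximum norm, and their duals the sum norm. The balls $B_r(x)$ and the unit ball $\mathbb B$ are open.

A vector $v$ belongs to the Clarke tangent cone $T_\Gamma(z)$ if, whenever $\Gamma\ni z_k\to z$ and $u_k\downarrow0$, there are $v_k\to v$ with $z_k+u_kv_k\in\Gamma$. The Clarke normal cone $N_\Gamma(z)$ is the polar of $T_\Gamma(z)$. It contains the Fréchet normal cone $N^F_\Gamma(z)$. For either notion, the normal cone to a product is the product of the normal cones. The inclusion $x^*\in D^*F(x,y)(y^*)$ means $(x^*,-y^*)\in N_{\operatorname{gph}F}(x,y)$.

Using Fréchet normals in Definition 1.2 gives a function $M^F\ge M$. Our lower estimates therefore apply to $M^F$ too.

Besides Ekeland's variational principle [7], we need a standard fact. See [2, Sect. 2.4] for the Clarke case, and [8] or [11, Theorem 2.33] for the Fréchet case.

**Lemma 2.1** Let a continuous convex function $\psi$ on a Banach space attain its minimum over a closed set $\Gamma$ at $\zeta$. For every $\beta>0$, there are $\zeta'\in\Gamma\cap B_\beta(\zeta)$ and $\zeta''\in B_\beta(\zeta)$ with
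$$
0\in\partial\psi(\zeta'')+N_\Gamma(\zeta')+\beta\mathbb B .
$$
In an Asplund space, this holds with $N^F_\Gamma$.

A *modulus* is an increasing concave bijection $\omega$ of $[0,+\infty)$. It is *non-Lipschitz* if $\omega(t)/t\to+\infty$ as $t\downarrow0$.

**Definition 2.1** The mapping $F$ is *$\omega$-continuous* near $(\bar x,\bar y)$, with constants $\tau,\delta>0$, if
$$
d(y,F(x'))\le\tau\omega(\|x-x'\|)\quad\text{for all } x,x'\in B_\delta(\bar x),\ y\in F(x)\cap B_\delta(\bar y).
$$
For $\omega(t)=t$, this is the Aubin property. For $\omega(t)=t^\alpha$ with $0<\alpha<1$, we call $F$ *$\alpha$-Hölder*.

Our estimates are expressed through the continuous nonincreasing function
$$
\mu(w):=w/\omega^{-1}(w),\qquad w>0 .
$$
In the Aubin case $\mu\equiv1$, and in the Hölder case $\mu(w)=w^{-\kappa}$. A modulus is non-Lipschitz exactly when $\mu(0+)=+\infty$. Comparison with the chord of $\omega$ over $[\omega^{-1}(\beta),\omega^{-1}(2\beta)]$ gives
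$$
\omega(t')-\omega(t)\ge\tfrac12\mu(2\beta)(t'-t)\quad\text{if } 0\le t\le t'\le\omega^{-1}(\beta). \tag{2.1}
$$

**Example 2.1** Let $X=Y=\mathbb R$, $F(x)=\{|x|\}$ and $\Omega=\{0\}$. A Clarke tangent vector to $\operatorname{gph}F$ at the origin must be parallel to both half-lines forming the graph. Hence $N_{\operatorname{gph}F}(0,0)=\mathbb R^2$, and (QC) fails with $x_1^*=-x_2^*=1/2$. This behaviour of Lipschitz graphs is well known [13].

Thus the Aubin property does not imply the Clarke condition (QC), even when $\dim Y=1$, contrary to [5, Lemma 2.1(ii) and Proposition 3.2(i)]. The limit vector in the proof of that lemma depends on the chosen sequences. The Fréchet statements there are unaffected. Theorem 3.1(i) below recovers the intended multiplier rule, with no restriction on $\dim Y$.

## 3 Multiplier Rule: Upper Estimates

In this section, $F$ is $\omega$-continuous near $(\bar x,\bar y)$ with constants $\tau,\delta$, and
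$$
\Phi(q):=8\tau\mu\big(q/(4\tau)\big)+1 .
$$
When $X$ and $Y$ are Asplund, all statements of this section also hold for Fréchet normals and $M^F$, with the same proofs.

A *gauge* on $(0,r]$ is a nondecreasing function $\lambda$ with $\lambda(s)\ge16s$ and $\lambda(s/4)\le\lambda(s)/2$. Every gauge satisfies $\sum_{j\ge0}\lambda(2^{-j}r)\le4\lambda(r)$.

**Proposition 3.1** Let $\Omega'\subset X$ and $A\subset Y$ be closed, $x_0\in\Omega'$, $y_0\in F(x_0)$, $v_0\in A$ and $\|y_0-v_0\|\le r$. Let $\lambda$ be a gauge on $(0,r]$. Suppose the closed ball $U$ with centre $(x_0,y_0)$ and radius $4\lambda(r)$ lies in $B_\delta(\bar x,\bar y)$ and misses $\operatorname{gph}F\cap(\Omega'\times A)$. Then there is $q\in(0,r]$ with the following properties.

(i) $q=\|\hat y-\hat v\|$ for some $\hat v\in A$ and $(\hat x,\hat y)\in U\cap\operatorname{gph}F$ with $\hat x\in\Omega'$.

(ii) There are $(x_1,y_1)\in U\cap\operatorname{gph}F$, a point $(x_2,y_2)\in\Omega'\times A$ within $4\lambda(r)$ of $(x_0,v_0)$, and dual vectors with $\|x_2^*\|\le\Phi(q)$ which satisfy (1.2) with $\Omega'$ in place of $\Omega$ and $16q/\lambda(q)$ in place of $\varepsilon$.

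*Proof* *Step 1: choice of the scale.* Consider the closed set
$$
S:=\{(x,y,v)\mid x\in\Omega',\ y\in F(x),\ v\in A\},
$$
and call $\|y-v\|$ the gap of $(x,y,v)$. Start at $z_0:=(x_0,y_0,v_0)$. By assumption, every point of $S$ within $4\lambda(r)$ of $z_0$ has positive gap.

If $z_j$ has gap $q_j$, choose, when possible, $z_{j+1}\in S$ with $\|z_{j+1}-z_j\|\le\lambda(q_j)$ and gap at most $q_j/2$. Then $q_j\le2^{-j}r$, so the total displacement is at most $4\lambda(r)$. An infinite sequence would converge to a point of $S$ with zero gap, which is excluded. Hence the process stops at some $\hat z=(\hat x,\hat y,\hat v)$ with gap $q\in(0,r]$. This gives (i). Moreover, the closed ball of radius $\lambda(q)$ about $\hat z$ lies within $4\lambda(r)$ of $z_0$, and
$$
\text{every point of } S \text{ in this ball has gap greater than } q/2. \tag{3.1}
$$

*Step 2: penalization.* Put $m:=4\tau\mu(q/(4\tau))$, $\eta:=4q/\lambda(q)\le1/4$, $\Gamma:=\operatorname{gph}F\times\Omega'\times A$ and
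$$
\varphi(x,y,u,v):=\|y-v\|+m\|x-u\| .
$$
The value of $\varphi$ at $\hat\zeta:=(\hat x,\hat y,\hat x,\hat v)$ is $q$. Ekeland's principle gives $\zeta=(x,y,u,v)\in\Gamma$ which minimizes $\varphi+\eta\|\cdot-\zeta\|$ on $\Gamma$ and satisfies $\varphi(\zeta)+\eta\|\zeta-\hat\zeta\|\le q$. In particular,
$$
\|\zeta-\hat\zeta\|\le\lambda(q)/4,\qquad \|x-u\|\le q/m=\omega^{-1}\big(q/(4\tau)\big).
$$
By $\omega$-continuity, $d(y,F(u))\le q/4$. Choose $y'\in F(u)$ with $\|y'-y\|\le q/2$. If $y=v$, the point $(u,y',v)\in S$ contradicts (3.1). Thus $y\ne v$.

*Step 3: dual vectors.* Apply Lemma 2.1 with $\beta<\min\{\eta,\lambda(q)/2,\|y-v\|/2\}$, and write $\zeta'=(x_1,y_1,x_2,y_2)$. These points are located as required in (ii). Every subgradient of $\varphi$ at $\zeta''$ has the form $(x^*,v^*,-x^*,-v^*)$ with $\|x^*\|\le m$ and $\|v^*\|=1$. Consequently,
$$
(u_1^*-x^*,v_1^*-v^*)\in N_{\operatorname{gph}F}(x_1,y_1),\quad x^*+u_2^*\in N_{\Omega'}(x_2),\quad v^*+v_2^*\in N_A(y_2),
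$$
where $\|u_1^*\|+\|v_1^*\|+\|u_2^*\|+\|v_2^*\|<2\eta$. Let $c:=\|v^*-v_1^*\|>1/2$ and
$$
y^*:=(v^*-v_1^*)/c,\qquad x_1^*:=(u_1^*-x^*)/c,\qquad x_2^*:=(x^*+u_2^*)/c .
$$
Both errors in (1.2) are smaller than $4\eta=16q/\lambda(q)$, and $\|x_2^*\|\le2m+1=\Phi(q)$. ∎

**Theorem 3.1** (i) If $F$ has the Aubin property at $(\bar x,\bar y)$ with constant $\tau$, and $\{F,\Omega,\Xi\}$ is approximately stationary there, then $M(\varepsilon)\le8\tau+1$ for all $\varepsilon>0$.

(ii) If $F$ is $\omega$-continuous near $(\bar x,\bar y)$, and $\{F,\Omega,\Xi\}$ is stationary there, then $M(\varepsilon)<+\infty$ for all $\varepsilon>0$.

*Proof* Fix $\varepsilon\in(0,1)$, put $\lambda(s):=16s/\varepsilon$, and take $\beta>0$ with $2\beta<\delta$ and $130(\tau+1)\beta<\varepsilon$.

(i) Take $\rho,A,z_1,z_2$ from Definition 1.1(iii) for the accuracy $\beta$. Write $\Omega'\times A':=\Omega\times A+z_1-z_2$. This set misses $\operatorname{gph}F\cap B_\rho(z_1)$.

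Choose $(x,y)\in\operatorname{gph}F$ and $(x_0,v_0)\in\Omega'\times A'$ in $B_{\beta\rho}(z_1)$. The Aubin property gives $y_0\in F(x_0)$ with $\|y_0-y\|<2\tau\beta\rho$. Set $r:=2(\tau+1)\beta\rho$. Then $\|y_0-v_0\|\le r$, both $(x_0,y_0)$ and $(x_0,v_0)$ are within $r$ of $z_1$, and $r+4\lambda(r)<\rho$.

Apply Proposition 3.1 to $\Omega'$ and $A'$, and translate $(x_2,y_2)$ back by $z_2-z_1$. The resulting points lie in $B_{2\beta}(\bar x,\bar y)\subset B_\varepsilon(\bar x,\bar y)$. They satisfy (1.2) with $\|x_2^*\|\le8\tau+1$.

(ii) Take $\rho,A$ from Definition 1.1(ii) for the accuracy $\beta$. Apply Proposition 3.1 with $\Omega'=\Omega$, $(x_0,y_0)=(\bar x,\bar y)$, $r=\beta\rho$ and $v_0\in A\cap B_r(\bar y)$. Again $r+4\lambda(r)<\rho$, and we obtain $M(\varepsilon)\le\Phi(q)$ for some $q>0$. ∎

To obtain a rate, we need a lower bound for $q$.

**Definition 3.1** Let $g$ be a positive function. The triple $\{F,\Omega,\Xi\}$ is *extremal with margin $g$* at $(\bar x,\bar y)$ if there is $\rho>0$ such that, for each small $r>0$, some $A\in\Xi$ contains a point $v_0$ with $\|v_0-\bar y\|\le r$ and satisfies
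$$
d(y,A)\ge g(r)\quad\text{for all } y\in F(\Omega\cap B_\rho(\bar x))\cap B_\rho(\bar y).
$$

Applying Proposition 3.1 with $(x_0,y_0)=(\bar x,\bar y)$, and using $r+4\lambda(r)<5\lambda(r)$, gives the next statement.

**Corollary 3.1** Let the triple be extremal with margin $g$. There is $r_0>0$ such that, for every gauge $\lambda$ on $(0,r]$ with $\lambda(r)<r_0$, some $q\in[g(r),r]$ satisfies
$$
M\big(\max\{5\lambda(r),\,16q/\lambda(q)\}\big)\le\Phi(q).
$$

**Theorem 3.2** Let $F$ be $\omega$-continuous near $(\bar x,\bar y)$, and let $\{F,\Omega,\Xi\}$ be extremal there with margin $g$.

(i) $M(\varepsilon)\le\Phi(g(\varepsilon^2/80))$ for all small $\varepsilon$.

(ii) Suppose $F$ is $\alpha$-Hölder and $g(r)=cr^p$ with $c>0$, $p\ge1$. For every $a\ge2$ and $b:=pa/(a-1)$,
$$
\liminf_{\varepsilon\downarrow0}\varepsilon^{a\kappa}M(\varepsilon)<+\infty
\quad\text{or}\quad
\limsup_{\varepsilon\downarrow0}\varepsilon^{b\kappa}M(\varepsilon)<+\infty. \tag{3.2}
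$$
Moreover, $M(\varepsilon)=O(\varepsilon^{-2p\kappa})$, $\liminf_{\varepsilon\downarrow0}\varepsilon^{(p+1)\kappa}M(\varepsilon)<+\infty$, and (1.3) holds.

*Proof* (i) Use Corollary 3.1 with $\lambda(s)=16s/\varepsilon$ and $r=\varepsilon^2/80$.

(ii) Use it with $\lambda(s)=16s^{1-1/a}$ and $r=(\varepsilon/80)^{a/(a-1)}$. For small $\varepsilon$, we obtain $q\in[cr^p,r]$ such that
$$
M(\max\{\varepsilon,q^{1/a}\})\le Cq^{-\kappa},
$$
with $C$ independent of $\varepsilon$. If $q^{1/a}\le\varepsilon$, then $M(\varepsilon)\le C(cr^p)^{-\kappa}=C'\varepsilon^{-b\kappa}$. Otherwise, $\varepsilon':=q^{1/a}\le r^{1/a}$ satisfies $M(\varepsilon')\le C(\varepsilon')^{-a\kappa}$. Either the first case occurs for all small $\varepsilon$, or the second occurs along a null sequence. This proves (3.2).

The bound $O(\varepsilon^{-2p\kappa})$ follows from (i), and gives $\overline\nu\le2p$. The assertion about the lower limit is (3.2) with $a=b=p+1$. If $\underline\nu\le2$, the second inequality in (1.3) follows from the first. If $\underline\nu>2$, then (3.2) gives $\overline\nu\le pa/(a-1)$ for all $a\in[2,\underline\nu)$. Let $a\uparrow\underline\nu$. ∎

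## 4 Translation-Invariant Preferences

We now describe preferences for which the margin can be read off from a single set.

**Definition 4.1** A closed set $K\subset Y$ is an *ordering set* if $K+K\subset K$, $K\cap(-K)=\{0\}$, and there are $e\in Y$ and $e^*\in Y^*$ with
$$
\|e\|=\langle e^*,e\rangle=1,\qquad \mathbb R_+e\subset K\subset\{y\mid\langle e^*,y\rangle\ge0\}.
$$
Its *thickness* is
$$
g_K(r):=\sup\{d(k,Y\setminus K)\mid\|k\|\le r\}.
$$
We call $K$ *thick* if $g_K(r)>0$ for all $r>0$. It has *order $p$* if $g_K(r)/r^p$ stays between two positive constants for small $r$.

The function $g_K$ is nondecreasing. Since $0\notin\operatorname{int}K$ and $K+K\subset K$,
$$
g_K(r)\le r,\qquad g_K(nr)\ge n\,g_K(r)\quad(n\in\mathbb N). \tag{4.1}
$$

**Example 4.1** (i) Every nontrivial pointed closed convex cone is an ordering set: take a unit vector $e\in K$ and separate $-e$ from $K$. The cone has order $1$ if $\operatorname{int}K\ne\emptyset$. Otherwise, $g_K\equiv0$.

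(ii) For $p\ge1$, the set $\{(u,v)\in\mathbb R^2\mid v\ge0,\ |u|\le v^p\}$ is an ordering set, because $v^p+w^p\le(v+w)^p$ for $v,w\ge0$. It has order $p$, since $(r/2)^p\le g_K(r)\le r^p$ for $r\le1$.

For an ordering set $K$, the level-set mapping $L(y)=y-K$ satisfies conditions (O1) and (O5) of [5]. The family attached to it there, with localization radius $1$, is
$$
\Xi_K:=\{\bar y-k-K\mid k\in K\cap\mathbb B\}.
$$
We call $(\bar x,\bar y)$ a *$K$-solution* of $(P)$ if, for some $\rho\in(0,+\infty]$,
$$
F(\Omega\cap B_\rho(\bar x))\cap(\bar y-K)\cap B_\rho(\bar y)=\{\bar y\}. \tag{4.2}
$$
The solution is *global* if $\rho=+\infty$. These are the extremal points of [5, Sect. 4]. For cones, they include all local Pareto solutions. At a $K$-solution, $M$ always refers to the family $\Xi_K$.

**Proposition 4.1** At a $K$-solution, the triple $\{F,\Omega,\Xi_K\}$ is extremal. If $K$ is thick, it is extremal with margin $g_K/2$.

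*Proof* For $t>0$, the set $\bar y-te-K$ lies in $(\bar y-K)\setminus\{\bar y\}$. This proves extremality.

Suppose $K$ is thick and $r<1$. Put $s:=g_K(r)/2$, choose $k$ with $\|k\|\le r$ and $B_s(k)\subset K$, and let $A:=\bar y-k-K$. If $d(y,A)<s$, then
$$
\bar y-y\in B_s(k)+K\subset\operatorname{int}K\subset K\setminus\{0\}.
$$
By (4.2), such a point $y$ is not in $F(\Omega\cap B_\rho(\bar x))\cap B_\rho(\bar y)$. ∎

Our examples need a closed set which avoids $-K\setminus\{0\}$ and leaves little room around it. Define
$$
\xi(y):=\|y-\langle e^*,y\rangle e\|-\langle e^*,y\rangle,\qquad \ell:=1+2\|e^*\| .
$$
The function $\xi$ is $\ell$-Lipschitz, and
$$
\xi(y+te)=\xi(y)-t\quad(y\in Y,\ t\in\mathbb R),\qquad \xi(y)\ge\|y\|\quad(y\in-K). \tag{4.3}
$$
Let $h:(0,+\infty)\to[0,+\infty)$ be nondecreasing. A closed set $Z\subset Y$ is *$h$-admissible* if
$$
\{\xi\le0\}\subset Z,\qquad Z+\mathbb R_+e\subset Z,\qquad d(y,Z)\le h(\xi(y))\ \text{ whenever }\xi(y)>0 .
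$$
Since $y+\xi(y)e\in Z$, such a set also satisfies $d(y,Z)\le\max\{\xi(y),0\}$. The whole space $Y$ is $0$-admissible.

**Lemma 4.1** There is an $h$-admissible set $Z$ with $Z\cap(-K)=\{0\}$ in each of the following cases:

(i) the ordering set $K$ is thick, and $h(r)=g_K(3r)$;

(ii) the ordering set $K$ is a convex cone with empty interior, and $h$ is any positive nondecreasing function.

*Proof* Let $h_0:=g_K$ in case (i), and $h_0:=h$ in case (ii). Choose a continuous nondecreasing function $\theta$ on $\mathbb R$, vanishing exactly on $(-\infty,0]$, with
$$
\theta((1+\ell)r)<\min\{h_0(r),\,r/(1+\ell)\}\qquad(r>0).
$$
For instance, let $\theta((1+\ell)r)$ be half the mean value of the right-hand side over $(0,r)$. Put
$$
Z:=\{y\mid d(y,-K)\ge\theta(\xi(y))\}.
$$
This set is closed and contains $\{\xi\le0\}$. By (4.3), it meets $-K$ only at $0$. Adding $te$ with $t\ge0$ lowers $\xi$ and cannot lower $d(\cdot,-K)$. Hence $Z+\mathbb R_+e\subset Z$.

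Let $y\notin Z$. Put $r:=\xi(y)>0$, $s:=d(y,Z)\le r$ and $\theta_0:=\theta((1+\ell)r)$. The ball $B_s(y)$ misses $Z$, and $\xi\le(1+\ell)r$ on it. Therefore
$$
B_s(y)\subset-K+\theta_0\mathbb B. \tag{4.4}
$$

(i) Take $y'\in-K$ with $\|y-y'\|<\theta_0$. By (4.3), $\|y'\|\le r+\ell\theta_0$, so $\|y\|\le2r$. Since $\theta_0<g_K(r)$, there is $k$ with $\|k\|\le r$ and $k+\theta_0\mathbb B\subset K$. Now (4.4) gives $B_s(k-y)\subset K+K\subset K$. Thus $s\le g_K(3r)$.

(ii) If $s>\theta_0$, then (4.4) and the separation theorem give $B_{s-\theta_0}(y)\subset-K$, which is impossible. Thus $s\le\theta_0\le h(r)$. ∎

## 5 Multiplier Rule: Lower Estimates

In this section, $K\subset Y$ is an ordering set and $\omega$ is a non-Lipschitz modulus. All examples have
$$
X=\mathbb R^2,\qquad \Omega=\mathbb R\times\{0\},\qquad \bar x=0,\qquad \bar y=0. \tag{5.1}
$$

The values $F(s,t)$ will expand as $s$ or $|t|$ increases. Expansion in $s$ produces a residual which normals to $\Omega$ cannot cancel. This forces the points in (1.2) so close to $\Omega$ that the expansion in $|t|$ is very fast.

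**Proposition 5.1** Let $Z$ be $h$-admissible. Let $\gamma$ be any function on $(0,1]$ with $0\le\gamma(\varepsilon)\le\varepsilon^2$, and define
$$
\sigma(s):=\sup_{0<\varepsilon\le1}\big(2\ell\varepsilon s-\gamma(\varepsilon)\big),\qquad s\ge0. \tag{5.2}
$$
There is a closed-graph mapping $F:\mathbb R^2\rightrightarrows Y$, $\omega$-continuous near the origin, with the following properties.

(i) $F(s,0)\subset Z\cap\{\xi\le\sigma(|s|)\}$ for $s\in\mathbb R$, and $-2\omega(t)e\in F(0,t)$ for $t\ge0$.

(ii) In the setting (5.1), for every family $\Xi$ and every $\varepsilon\in(0,1]$,
$$
M(\varepsilon)\ge\frac{\mu(2\beta)}{2\ell}-\varepsilon
\quad\text{whenever } \beta>0,\ \ \beta\ge\max\{\gamma(\varepsilon),\,h(4\sigma(\varepsilon))\}. \tag{5.3}
$$

*Proof* *Step 1: an auxiliary function.* The function $\sigma$ is convex, $2\ell$-Lipschitz, zero at $0$ and positive elsewhere. Hence it is an increasing bijection of $[0,+\infty)$. The chord slope
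$$
\eta(w):=w/\sigma^{-1}(w),\qquad w>0,
$$
is continuous, nondecreasing and at most $2\ell$. If $\beta>0$ and $\beta\ge\gamma(\varepsilon)$, then $\sigma(\beta/(\ell\varepsilon))\ge\beta$ by (5.2). Consequently,
$$
\eta(\beta)\ge\ell\varepsilon. \tag{5.4}
$$

Let $\sigma_0:=\sigma$. For $w>0$, replace $\sigma$ on $[0,\sigma^{-1}(w)]$ by its chord:
$$
\sigma_w(s):=\max\big\{\sigma(s),\,\min\{w,\eta(w)s\}\big\}.
$$
All difference quotients of $\sigma_w$ lie in $[\eta(w),2\ell]$. For fixed $s$, the function $w\mapsto\min\{w,\eta(w)s\}$ is nondecreasing, while its ratio to $w$ is nonincreasing and at most $1$. Thus it is $1$-Lipschitz and tends to $0$ with $w$.

Define
$$
R(s,w):=\operatorname{sgn}(s)\,\sigma_w(|s|)+2w,\qquad s\in\mathbb R,\ w\ge0 .
$$
Then $R$ is Lipschitz and $R(s,w)\le\sigma(|s|)+3w$. For $u\ge0$,
$$
R(s,w+u)\ge R(s,w)+u,\qquad R(s+u,w)\ge R(s,w)+\eta(w)u, \tag{5.5}
$$
where $w>0$ in the second inequality.

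*Step 2: the mapping.* Put
$$
G(s,w):=\{y\mid\xi(y)\le R(s,w),\ d(y,Z)\le4w\},\qquad F(s,t):=G(s,\omega(|t|)).
$$
The graph of $F$ is closed, and (i) is immediate.

We check that $G$ is Lipschitz. Let $y\in G(s,w)$, and fix $(s',w')$. There is $y'$ with
$$
d(y',Z)\le4w',\qquad \|y'-y\|\le5|w-w'| .
$$
Indeed, take $y'=y$ if $w'\ge w$. Otherwise, move $y$ along the segment towards a point of $Z$ at distance less than $4w+(w-w')$.

Now let $c:=\max\{\xi(y')-R(s',w'),0\}$. Adding $ce$ does not increase the distance to $Z$, so $y'+ce\in G(s',w')$. Also,
$$
c\le5\ell|w-w'|+|R(s,w)-R(s',w')| .
$$
This proves the Lipschitz property. Since $\omega$ is subadditive and $\omega(u)\ge\omega(1)u$ on $[0,1]$, the mapping $F$ is $\omega$-continuous near the origin.

By (5.5), $G$ also has the expansion property
$$
G(s,w)+uv\subset G(s,w')\quad\text{if } \|v\|\le1,\ u\ge0,\ w'\ge w+\ell u. \tag{5.6}
$$

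*Step 3: location of the multipliers.* Fix $\varepsilon,\beta$ as in (5.3), and a collection satisfying Definition 1.2. Write $x_1=(s,t)$, $y_1=y$, $x_1^*=(s^*,t^*)$ and $w:=\omega(|t|)$. Since $N_\Omega(x_2)=\{0\}\times\mathbb R$,
$$
|s|<\varepsilon,\qquad |s^*|<\varepsilon,\qquad \|x_2^*\|>|t^*|-\varepsilon. \tag{5.7}
$$

Call $z\in\mathbb R^2$ *expanding* if $(z,v)\in T_{\operatorname{gph}F}(x_1,y)$ for all $\|v\|\le1$. Because $(x_1^*,-y^*)$ is normal and $\|y^*\|=1$,
$$
\langle x_1^*,z\rangle\le-1\quad\text{for every expanding } z. \tag{5.8}
$$

First we show that $t\ne0$. Suppose $t=0$, and take $\operatorname{gph}F\ni(s_k,t_k,y_k)\to(s,0,y)$, $u_k\downarrow0$ and $\|v\|\le1$. Let $w_k:=\omega(|t_k|)+\ell u_k$, and choose $t_k'$ with $|t_k'|=\omega^{-1}(w_k)$ and $t_kt_k'\ge0$. By (5.6), $y_k+u_kv\in F(s_k,t_k')$. By (2.1),
$$
|t_k'-t_k|\le2\ell u_k/\mu(2w_k)=o(u_k).
$$
So the zero vector is expanding, contrary to (5.8). Hence $t\ne0$ and $w>0$.

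Next we show that $w<\beta$.

*Case 1: $d(y,Z)<4w$.* The constraint involving $Z$ is inactive near $(x_1,y)$. By (5.5) and the continuity of $\eta$, the vector $(c,0)$ is expanding for every $c>\ell/\eta(w)$. Thus (5.8) and (5.7) give $\eta(w)\le\ell|s^*|<\ell\varepsilon$. By (5.4), $w<\beta$.

*Case 2: $d(y,Z)=4w$.* Then
$$
4w\le\xi(y)\le R(s,w)\le\sigma(\varepsilon)+3w .
$$
Hence $w\le\sigma(\varepsilon)$ and $\xi(y)\le4\sigma(\varepsilon)$. Admissibility yields $4w\le h(4\sigma(\varepsilon))\le\beta$.

*Step 4: size of the multipliers.* We now have $0<|t|<\omega^{-1}(\beta)$. Relations (2.1) and (5.6), applied at all graph points near $(x_1,y)$, show that
$$
\big(0,\ 2\ell\operatorname{sgn}(t)/\mu(2\beta)\big)
$$
is expanding. By (5.8), $|t^*|\ge\mu(2\beta)/(2\ell)$. Together with (5.7), this proves (5.3). ∎

If $Z\cap(-K)=\{0\}$, property (i) makes the origin a global $K$-solution.

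To make $M$ exceptionally large along a sequence, we lower $\gamma$ only on a sparse set. We shall use the elementary estimate
$$
2\ell\varepsilon s-\varepsilon^a\le(2\ell s)^{a/(a-1)}\qquad(a>1). \tag{5.9}
$$
It holds because the left-hand side is positive only when $\varepsilon^{a-1}<2\ell s$.

**Lemma 5.1** Let $a\ge2$ and $0<\gamma_1(\varepsilon)\le\varepsilon^a$ on $(0,1]$. Put $\varepsilon_1:=1$ and $\varepsilon_{k+1}:=\gamma_1(\varepsilon_k)/(2\ell)$. Let $\gamma:=\gamma_1$ on this sequence, and $\gamma(\varepsilon):=\varepsilon^a$ elsewhere. Then $\varepsilon_k\downarrow0$, and the function (5.2) satisfies
$$
\sigma(\varepsilon_k)\le4\ell^2\varepsilon_k^{a/(a-1)} .
$$

*Proof* Clearly $\varepsilon_{k+1}\le\varepsilon_k/2$. Consider the terms of (5.2) for $s=\varepsilon_k$. Those with $\varepsilon=\varepsilon_j$, $j<k$, are nonpositive. Those with $\varepsilon\le\varepsilon_k$ are at most $2\ell\varepsilon_k^2$. All others are covered by (5.9). ∎

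**Theorem 5.1** Let $K$ be a thick ordering set and $\omega$ a non-Lipschitz modulus.

(i) If $F$ is $\omega$-continuous near a $K$-solution, then there is $C>0$ such that
$$
M(\varepsilon)\le C\mu\big(g_K(\varepsilon^2/C)\big)\quad\text{for all small }\varepsilon .
$$

(ii) In the setting (5.1), there are an $\omega$-continuous $F$ with a global $K$-solution at the origin, a constant $C>0$ and a sequence $\varepsilon_k\downarrow0$ such that
$$
M(\varepsilon_k)\ge C^{-1}\mu\big(g_K(C\varepsilon_k^2)\big).
$$

*Proof* (i) Combine Proposition 4.1 with Theorem 3.2(i). By (4.1), $g_K(r)/(8\tau)\ge g_K(r/n)$ for any integer $n\ge8\tau$. The additive constant in $\Phi$ is absorbed because $\mu(0+)=+\infty$.

(ii) Take $Z$ from Lemma 4.1(i). Take $\gamma$ from Lemma 5.1 with $a=2$ and $\gamma_1(\varepsilon)=g_K(\varepsilon^2)$. Then $\beta:=g_K(48\ell^2\varepsilon_k^2)$ is allowed in (5.3) for $\varepsilon=\varepsilon_k$. By (4.1), $2\beta\le g_K(96\ell^2\varepsilon_k^2)$. The assertion follows after discarding finitely many $k$. ∎

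In general, the sequence in (ii) cannot be replaced by all small $\varepsilon$. For Hölder mappings, the next theorem decides which regular growth rates can be maintained at every scale.

**Theorem 5.2** Let $K$ be a thick ordering set and $0<\alpha<1$. Let $\gamma:(0,1]\to(0,1]$ be continuous, with $\gamma(\varepsilon)/\varepsilon^2$ nondecreasing. The following are equivalent.

(i) Some problem $(P)$ has a $K$-solution near which $F$ is $\alpha$-Hölder and at which, for some $C>0$,
$$
M(\varepsilon)\ge\gamma(C\varepsilon)^{-\kappa}\quad\text{for all small }\varepsilon .
$$

(ii) For some $C>0$,
$$
g_K(\gamma(\varepsilon))\le\gamma\big(C\gamma(\varepsilon)/\varepsilon\big)\quad\text{for all small }\varepsilon .
$$

When they hold, the solution in (i) can be chosen global, in the setting (5.1).

*Proof* We have $\gamma(\varepsilon)\le\varepsilon^2$, and $\gamma(C\varepsilon)\ge C^2\gamma(\varepsilon)$ for $1\le C\le1/\varepsilon$. Thus constant factors in front of $\gamma$ can be moved into its argument.

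(i) $\Rightarrow$ (ii). For $n\ge16$ and small $r=\gamma(\varepsilon)$, the function $\lambda(s):=ns/\gamma^{-1}(s)$ is a gauge on $(0,r]$. Indeed, $\gamma(u)/u$ is increasing, and $\gamma^{-1}(s/4)\ge\gamma^{-1}(s)/2$. Proposition 4.1 and Corollary 3.1 give $q\in[g_K(r)/2,r]$ with
$$
M(\varepsilon')\le C_1q^{-\kappa},\qquad
\varepsilon':=\max\{5n\gamma(\varepsilon)/\varepsilon,\ 16\gamma^{-1}(q)/n\}.
$$
Here $C_1$ does not depend on $n$ or $\varepsilon$. For fixed $n$, we have $\varepsilon'\to0$ as $\varepsilon\downarrow0$. Comparison with (i) therefore gives $2q\le\gamma(C_2\varepsilon')$ for small $\varepsilon$, with $C_2\ge1$ independent of $n$.

Fix $n\ge16C_2$. If the second entry attained the maximum defining $\varepsilon'$, we would obtain $2q\le q$. Hence the first entry does, and
$$
g_K(\gamma(\varepsilon))\le2q\le\gamma\big(5nC_2\gamma(\varepsilon)/\varepsilon\big).
$$

(ii) $\Rightarrow$ (i). Apply Proposition 5.1 to $\gamma$ and the set $Z$ from Lemma 4.1(i). For small $s$, let $u$ solve $\gamma(u)/u=24\ell s$. The terms of (5.2) with $\varepsilon\ge u$ are negative. Thus $12\sigma(s)\le24\ell us=\gamma(u)$. Since $u\to0$ with $s$, condition (ii) yields
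$$
h(4\sigma(s))=g_K(12\sigma(s))\le g_K(\gamma(u))\le\gamma(24\ell Cs).
$$
Now use (5.3) at the accuracy $s$, with $\beta=\gamma(C's)$ and $C':=\max\{1,24\ell C\}$. Absorbing constants gives (i). ∎

We can now show that Theorem 3.2(ii) is sharp for every ordering set of power type.

**Theorem 5.3** Let $K$ be an ordering set of order $p\ge1$, and let $0<\alpha<1$.

(i) If $F$ is $\alpha$-Hölder near a $K$-solution, then
$$
M(\varepsilon)=O(\varepsilon^{-2p\kappa}),\qquad \liminf_{\varepsilon\downarrow0}\varepsilon^{(p+1)\kappa}M(\varepsilon)<+\infty,
$$
and (1.3) holds.

(ii) Let $2\le a\le p+1$ and $b:=pa/(a-1)$. In the setting (5.1), there is an $\alpha$-Hölder $F$ with a global $K$-solution at the origin such that
$$
\liminf_{\varepsilon\downarrow0}\varepsilon^{a\kappa}M(\varepsilon)>0,\qquad
\limsup_{\varepsilon\downarrow0}\varepsilon^{b\kappa}M(\varepsilon)>0,\qquad
(\underline\nu,\overline\nu)=(a,b).
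$$

*Proof* (i) Apply Proposition 4.1 and Theorem 3.2(ii).

(ii) We have $b\ge a$ and $1/a+p/b=1$. Therefore
$$
p/a+1/b=1+(p-1)(1/a-1/b)\ge1,
$$
that is, $pb/(b-1)\ge a$.

Take $Z$ from Lemma 4.1(i), and $\gamma$ from Lemma 5.1 with $\gamma_1(\varepsilon)=\varepsilon^b$. Then $\varepsilon^b\le\gamma(\varepsilon)\le\varepsilon^a$. By (5.9) with exponent $b$, we have $\sigma(s)\le(2\ell s)^{b/(b-1)}$. Hence, for some $C\ge1$ and all small $\varepsilon$,
$$
h(4\sigma(\varepsilon))\le C\varepsilon^{pb/(b-1)}\le C\varepsilon^a .
$$
Lemma 5.1 gives the better estimate $h(4\sigma(\varepsilon_k))\le C\varepsilon_k^b$ for large $k$, after increasing $C$.

Thus (5.3) applies with $\beta=C\varepsilon^a$ for all small $\varepsilon$, and with $\beta=C\varepsilon_k^b$ along the sequence. This proves the two limit inequalities. In particular, $\underline\nu\ge a$ and $\overline\nu\ge b$. By (1.3),
$$
1\le1/\underline\nu+p/\overline\nu\le1/a+p/b=1,
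$$
so $\underline\nu=a$ and $\overline\nu=b$. ∎

For instance, let $p=2$ in Example 4.1(ii), and $\alpha=1/2$. The bound $M(\varepsilon)$ can have order $\varepsilon^{-4}$ along a sequence. It can be at least a constant multiple of $\varepsilon^{-3}$ at all small scales. Neither exponent can be increased.

It remains to treat the cases in which there is no rate.

**Theorem 5.4** Let $K$ be an ordering set, $\omega$ a non-Lipschitz modulus, and $\phi:(0,1]\to(0,+\infty)$ any nonincreasing function. In the setting (5.1) with $\Xi=\Xi_K$, each of the following occurs for a suitable $\omega$-continuous $F$.

(i) Provided that $K$ is a convex cone with empty interior, the origin is a global Pareto solution, and $\phi\le M<+\infty$ on $(0,1]$.

(ii) The triple is stationary at the origin, and $\phi\le M<+\infty$ on $(0,1]$.

(iii) The triple is approximately stationary at the origin, and $M\equiv+\infty$ on $(0,1]$.

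*Proof* Finiteness in (i) and (ii) will follow from Proposition 4.1 and Theorem 3.1(ii), since extremality implies stationarity. Let $\gamma_0(\varepsilon)$ be the largest $\beta\in(0,\varepsilon^2]$ with
$$
\mu(2\beta)\ge2\ell(\phi(\varepsilon)+1).
$$
The function $\gamma_0$ is positive and nondecreasing.

(i) Take $\gamma\equiv0$, so that $\sigma(s)=2\ell s$. Take $Z$ from Lemma 4.1(ii) with $h(r):=\gamma_0(\min\{1,r/(8\ell)\})$. Then (5.3) applies with $\beta=\gamma_0(\varepsilon)$.

(ii) Take $Z=Y$, $h\equiv0$ and $\gamma=\gamma_0$. Again (5.3) gives $M\ge\phi$.

For fixed $\varepsilon_0$ and small $s$, the terms of (5.2) with $\varepsilon\ge\varepsilon_0$ are negative. Hence $\sigma(s)=o(s)$. For small $\rho$, the set $A:=-2\sigma(\rho)e-K$ belongs to $\Xi_K$, and $d(0,A)\le2\sigma(\rho)=o(\rho)$. By (4.3), $\xi\ge2\sigma(\rho)$ on $A$, whereas $\xi\le\sigma(\rho)$ on $F(\Omega\cap B_\rho(0))$. This proves stationarity.

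(iii) Take $Z=Y$, $h\equiv0$ and $\gamma\equiv0$. Every $\beta>0$ is allowed in (5.3), so $M\equiv+\infty$ on $(0,1]$. For small $t>0$, put
$$
z_1=z_2:=\big((0,t),-2\omega(t)e\big),\qquad A:=-2\omega(t)e-K,\qquad \rho:=\omega(t)/\ell .
$$
Then $z_1\in\operatorname{gph}F$ and $d(z_2,\Omega\times A)=t=o(\rho)$. If $|s|<\rho$, then $\xi<2\omega(t)$ on $F(s,0)$, while $\xi\ge2\omega(t)$ on $A$. The intersection in Definition 1.1(iii) is therefore empty. Letting $t\downarrow0$ proves approximate stationarity. ∎

**Corollary 5.1** Let $K$ be a nontrivial pointed closed convex cone in a Banach space $Y$.

(i) Given any modulus $\omega$, the bound $M$ is bounded at every local Pareto solution of every problem $(P)$ with $\omega$-continuous $F$ if and only if $\omega(t)=O(t)$ as $t\downarrow0$.

(ii) For $\alpha$-Hölder mappings, $0<\alpha<1$, there is a growth rate for $M$ common to all local Pareto solutions, up to constant factors, if and only if $\operatorname{int}K\ne\emptyset$. In that case the optimal rate is $\varepsilon^{-2(1-\alpha)/\alpha}$, and a single problem attains it at all small $\varepsilon$.

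*Proof* Assertion (i) follows from Proposition 4.1 and Theorems 3.1(i), 5.1(ii) and 5.4(i). Assertion (ii) follows from Theorem 5.3 with $p=1$ and Theorem 5.4(i). ∎

**Remark 5.1** (i) The proof of (5.3) does not use the condition $d(y^*,N_A(y_2))<\varepsilon$. Thus no other choice of the family $\Xi$ can lower the bounds in these examples.

(ii) For $Y=\mathbb R$ and $K=\mathbb R_+$, the examples have the form $F(x)=[f(x),+\infty)$ with $f$ real-valued. The rate $\varepsilon^{-2\kappa}$ is therefore already sharp for minimizing a Hölder function of two variables over a line.

(iii) The examples for cusps and for cones with empty interior are set-valued. We do not claim these lower bounds for single-valued objectives.

## References

1. Borwein, J.M., Zhu, Q.J.: Viscosity solutions and viscosity subderivatives in smooth Banach spaces with applications to metric regularity. SIAM J. Control Optim. **34**, 1568–1591 (1996)
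2. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
3. Crandall, M.G., Ishii, H., Lions, P.-L.: User's guide to viscosity solutions of second order partial differential equations. Bull. Amer. Math. Soc. **27**, 1–67 (1992)
4. Cuong, N.D., Kruger, A.Y., Thao, N.H.: Extremality of families of sets. Optimization **73**, 3593–3607 (2024)
5. Cuong, N.D., Kruger, A.Y., Thao, N.H.: Extremality of families of sets and set-valued optimization. arXiv:2407.20473
6. Cuong, N.D., Kruger, A.Y., Thao, N.H.: Sequential extremal principle: refinements and applications. arXiv:2609.11232
7. Ekeland, I.: On the variational principle. J. Math. Anal. Appl. **47**, 324–353 (1974)
8. Fabian, M.: Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss. Acta Univ. Carolin. Math. Phys. **30**, 51–56 (1989)
9. Fabian, M., Kruger, A.Y., Mehlitz, P.: Fuzzy multiplier, sum and intersection rules in non-Lipschitzian settings: decoupling approach revisited. J. Math. Anal. Appl. **532**, 127985 (2024)
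10. Kruger, A.Y., Mehlitz, P.: Optimality conditions, approximate stationarity, and applications – a story beyond Lipschitzness. ESAIM Control Optim. Calc. Var. **28**, 42 (2022)
11. Mordukhovich, B.S.: Variational Analysis and Generalized Differentiation I. Springer, Berlin (2006)
12. Poláčik, P., Quittner, P., Souplet, P.: Singularity and decay estimates in superlinear problems via Liouville-type theorems, I. Duke Math. J. **139**, 555–579 (2007)
13. Rockafellar, R.T.: Maximal monotone relations and the second derivatives of nonsmooth functions. Ann. Inst. H. Poincaré Anal. Non Linéaire **2**, 167–184 (1985)
14. Zheng, X.Y., Ng, K.F.: The Lagrange multiplier rule for multifunctions in Banach spaces. SIAM J. Optim. **17**, 1154–1175 (2006)
15. Zheng, X.Y., Ng, K.F.: A unified separation theorem for closed sets in a Banach space and optimality conditions for vector optimization. SIAM J. Optim. **21**, 886–911 (2011)
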